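\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prob}[thm]{Problem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\co}{c_{\mathrm{obs}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}

\title{Markov decision processes with observation costs: a well-posedness criterion and model-independent time grids of optimal order}
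\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quasi-variational inequalities (QVIs) introduced by Reisinger and Tam for finite Markov decision processes with observation costs. For continuous monotone systems which are bounded on bounded sets, with costs of arbitrary sign, one finite linear programme decides whether the QVI has exactly one bounded solution, infinitely many, or none. Whenever a solution exists, the penalty scheme converges to the least one. For Lipschitz systems and a linear penalty the convergence is of first order, uniformly in the truncation time. We then turn to the discounted model with constant actions between observations, rewards in $[0,1]$, effective horizon $H\ge2$ and observation cost at most $H$. For a fixed number $L\ge2$ of states and $\eps\le10^{-5}$, the smallest model-independent time grid with error $\eps H$ has order $\min\{H,\eps^{-1/2}\}(1+|\log(H\sqrt\eps)|)$ points, whereas consecutive times require order $H\log(1/\eps)$. The best constant in the upper bound is $\exp((1+o(1))\sqrt{L\log L})$. It drops to $O(L^3)$ for reversible, lazy or sampled continuous-time chains.
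\end{abstract}

\section{Introduction}

This paper concerns the observation cost model (OCM) of Reisinger and Tam \cite{RT}, in which the controller of a Markov chain pays for every inspection of the state and may change the action only upon an inspection. We determine when the associated equations are well-posed, how fast their penalty approximations converge, and how many time layers a finite approximation needs.

Let $\X$ and $A$ be finite sets of states and actions, with transition matrices $P_a$, reward vectors $r_a\in\R^\X$, observation cost $\co\ge0$ and discount factor $\gamma\in(0,1)$. Write $v_a(n)\in\R^\X$ for the value, as a function of the last observed state, when action $a$ has been held for $n\ge1$ steps since that observation. Dynamic programming \cite{RT} gives the quasi-variational inequality (QVI)
\begin{equation}\label{ocm}
\min\big\{v_a(n)-\gamma v_a(n+1)-P_a^nr_a,\ \ v_a(n)-P_a^nw+\co\big\}=0,\qquad w=\max_{a\in A}\,(r_a+\gamma v_a(1)).
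\end{equation}
Thus $w$ is the value just after an observation. Equation \eqref{ocm} is an instance of the following problem, posed in the space $B$ of bounded real functions on $I=\N\times\X\times A$.

\begin{prob}\label{prob:qvi}
Given $c\in\R^{\X\times A}$, substochastic matrices $Q_{n,a}\in\R^{\X\times\X}$ and a map $F$ satisfying Assumption \ref{ass}, find $u\in B$ such that
\begin{equation}\label{qvi}
\min\{F_i(u),\ u_i-\M_iu\}=0,\qquad i=(n,x,a)\in I,
\end{equation}
where $\M_iu=\sum_{y\in\X}Q_{n,a}(x,y)\max_{b\in A}\,(u_{(1,y,b)}-c_{y,b})$.
\end{prob}

\begin{ass}\label{ass}
The map $F:B\to B$ is continuous and bounded on bounded sets. There is $\beta>0$ such that $F_i(u)-F_i(v)\ge\beta\theta$ whenever $u-v\le\theta$ and $u_i-v_i=\theta\ge0$.
\end{ass}

The main theorem of \cite{RT} (Theorem 3.13 there) treats a subclass of these problems; see Remark \ref{rem:class}. It assumes that $c>0$ and that each $F_i$ depends on finitely many coordinates. It states that \eqref{qvi} is well-posed, and that the solution is the limit of penalised problems on the layers $n\le N$, as first the penalty parameter $\rho$ and then $N$ tend to infinity. No rate is proved for either limit, although first order in $\rho$ is seen numerically.

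The closest other results known to us are the following.
\begin{itemize}
\item For finite systems with interconnected obstacles, positive costs and concave $F$, Reisinger and Zhang \cite{RZ1} bound the error of the linear penalty by $O(\rho^{-1}\log\rho)$; they treat zero costs separately. In \cite{RZ2} they obtain first order for sufficiently regular Hamilton--Jacobi--Bellman QVIs.
\item B\'en\'ezet, Chassagneux and Richou \cite{BCR} consider randomised switching with signed costs. They study when the constraint set is non-empty, and when it has interior. The same distinction governs Problem \ref{prob:qvi}.
\item Huang and Zhu \cite{HZ} derive an equation for $w$ with a prescribed maximal waiting time. Kapoor and Nair \cite{KN} prove the truncation bound $\co\gamma^N/(1-\gamma)$ in a variant where actions may change between observations.
\end{itemize}
The truncations in \cite{HZ,KN,RT} retain every layer up to $N$. In terms of the effective horizon $H=1/(1-\gamma)$, an error of $\eps H$ then takes order $H\log(1/\eps)$ layers in the worst case.

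Our contributions are as follows.
\begin{itemize}
\item We give a necessary and sufficient condition for the well-posedness of Problem \ref{prob:qvi} (Theorem \ref{thm:main}). There is a number $\chi$, the value of a finite linear programme not involving $F$, such that \eqref{qvi} has one solution if $\chi<0$, infinitely many if $\chi=0$, and none if $\chi>0$. Neither finite dependence nor a sign condition on $c$ is needed.
\item For $\chi\le0$, we bound the penalty error by the modulus of continuity of $F$, uniformly in $N$ and over bounded sets of costs. For Lipschitz $F$ and the linear penalty the error is $O(1/\rho)$, without concavity or a logarithmic factor. If $F$ also looks only boundedly many layers ahead, the truncation error at each layer decays geometrically. Both rates are attained.
\item For the OCM with at most $L$ states, $L\ge2$, rewards in $[0,1]$, $H\ge2$ and $\co\le H$, we replace the consecutive layers by a graded grid (Theorem \ref{thm:grid}). For $\eps\le10^{-5}$, error $\eps H$ is reached with
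\[
O_L\big(\min\{H,\eps^{-1/2}\}\,(1+|\log(H\sqrt\eps)|)\big)
\]
layers, and every grid which serves all such models needs this order. At fixed $\eps$, the dependence on the horizon falls from $H$ to $\log H$. We also find the growth of the best constant in $L$, up to a factor $1+o(1)$ in its logarithm.
\end{itemize}

Section \ref{sec:form} introduces the grid scheme and solves a toy problem which later supplies the lower bound. Section \ref{sec:pen} deals with the abstract QVI and its penalisation. Section \ref{sec:grid} constructs the grids and proves their optimality.

\subsection{Notation and classical results}

We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. Norms are supremum norms, inequalities and maxima of vectors are componentwise, and scalars are identified with constant vectors. For $i=(n,x,a)$ we put $|i|=n$, and $e_i$ is the indicator of $i$. The $n$-th \emph{layer} of $u\in B$ is $u(n)\in\R^{\X\times A}$. From the definition of $\M$,
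\begin{equation}\label{Mprop}
\M u-\M v\le\|(u(1)-v(1))^+\|,\qquad\|\M0\|\le\|c\|.
\end{equation}
We use four classical results.
\begin{itemize}
\item \emph{Hoffman's bound} \cite{Hof}. For each matrix $\mathsf A$ there is $\kappa_0$ such that, whenever the set $\{z:\mathsf Az\le\mathsf b\}$ is non-empty, every $z$ lies within $\kappa_0\|(\mathsf Az-\mathsf b)^+\|$ of it.
\item \emph{Markov's inequality} \cite{BE}. A real polynomial $p$ of degree at most $d$ satisfies $\max_{[0,J]}|p'|\le(2d^2/J)\max_{[0,J]}|p|$.
\item \emph{The Dmitriev--Dynkin theorem} \cite{DD}. Every eigenvalue $\mu$ of a stochastic $L\times L$ matrix, $L\ge2$, satisfies $1-\re\mu\ge|1-\mu|\sin(\pi/L)$. In particular,
\begin{equation}\label{DD}
|1-\mu|\le\tfrac L2(1-\re\mu).
\end{equation}
\item \emph{Landau's theorem} \cite{Lan}. The largest order $g(L)$ of a permutation of $L$ points satisfies $\log g(L)\sim\sqrt{L\log L}$.
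\end{itemize}

\section{Problem formulation}\label{sec:form}

\subsection{Infinite horizon problem}

Equation \eqref{ocm} is Problem \ref{prob:qvi} with
\[
F_{(n,x,a)}(u)=u_{(n,x,a)}-\gamma u_{(n+1,x,a)}-(P_a^nr_a)_x,\qquad Q_{n,a}=\gamma P_a^n,\qquad c_{x,a}=(\co-(r_a)_x)/\gamma,
\]
and $\beta=1-\gamma$. It is also the fixed point equation of a $\gamma$-contraction, so it has a unique bounded solution $v$. For $k\in\N_0$ and $z\in\R^\X$, let
\[
\J_{a,k}z=\sum_{j=0}^{k-1}\gamma^jP_a^jr_a+\gamma^k(P_a^kz-\co)
\]
be the return from holding $a$ for $k$ steps, inspecting, and then receiving $z$. Iterating \eqref{ocm} in $n$ and using the boundedness of $v$, we obtain
\begin{equation}\label{rep}
v_a(n)=\sup_{k\ge0}P_a^n\J_{a,k}w,\qquad w=\max_{a\in A}\sup_{k\ge1}\J_{a,k}w.
\end{equation}
The second equation is that of \cite{HZ} without a cap on the waiting time. For $l>k$ we have $\J_{a,l}w=\J_{a,k}(\J_{a,l-k}w)+\co\gamma^k$ and $\J_{a,l-k}w\le w$. Hence an early inspection loses no more than its price:
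\begin{equation}\label{early}
\J_{a,l}w\le\J_{a,k}w+\co\gamma^k,\qquad l\ge k.
\end{equation}

\begin{defn}
A \emph{model with horizon $H\ge2$} is an OCM with $\gamma=1-1/H$, $0\le r_a\le1$ and $0\le\co\le H$.
\end{defn}

The bounds on the rewards are a normalisation, and a cost above $H$ is never worth paying. By \eqref{rep}, every such model has $0\le w\le H$. We shall also use $1/H\le\log(1/\gamma)\le2/H$.

\subsection{Approximating the QVI on a time grid}

A \emph{grid} is a finite set of integers $G=\{1=n_1<\dots<n_m\}$. For unknowns $u_a(n_j)\in\R^\X$, define
\begin{align*}
(\mathcal Cu)_a(n_j)&=\sum_{k=n_j}^{n_{j+1}-1}\gamma^{k-n_j}P_a^kr_a+\gamma^{n_{j+1}-n_j}u_a(n_{j+1}),\qquad j<m,\\
(\M u)_a(n_j)&=P_a^{n_j}\max_{b\in A}\,(r_b+\gamma u_b(1))-\co .
\end{align*}
The penalty scheme on $G$ reads
\begin{equation}\label{scheme}
u-\mathcal Cu-\rho(\M u-u)^+=0\ \text{ at } n_1,\dots,n_{m-1},\qquad u=\M u\ \text{ at } n_m.
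\end{equation}
It has $|G||\X||A|$ unknowns, and its coefficients can be formed by repeated squaring. For $G=\{1,\dots,N\}$ it is the scheme of \cite{RT}.

Equivalently $u=\Phi_\rho u$, where $\Phi_\rho u=\M u$ at $n_m$ and
\begin{equation}\label{Phi}
\Phi_\rho u=\max\Big\{\mathcal Cu,\ \frac{\mathcal Cu+\rho\M u}{1+\rho}\Big\}
\end{equation}
elsewhere. We allow $\rho=\infty$, in which case \eqref{Phi} means $\max\{\mathcal Cu,\M u\}$. Each $\Phi_\rho$ is an order-preserving $\gamma$-contraction, and $\Phi_\rho\le\Phi_\infty$. Let $u^{\rho,G}$ be its fixed point, and set $w^{\rho,G}=\max_a(r_a+\gamma u_a^{\rho,G}(1))$ and $w^G=w^{\infty,G}$. As in \eqref{rep},
\begin{equation}\label{wG}
w^G=\max_{a\in A,\,k\in G}\J_{a,k}w^G,\qquad\text{so that}\qquad w^{\rho,G}\le w^G\le w.
\end{equation}

\begin{defn}
A grid $G$ is \emph{$\eps$-accurate} for a model with horizon $H$ if $\|w-w^G\|\le\eps H$.
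\end{defn}

For one state, zero reward and $G=\{1,\dots,N\}$, we have $v=0$ and
\begin{equation}\label{onestate}
u^{\infty,G}(n)=-\frac{\co\gamma^{N-n}}{1-\gamma^N},\qquad w^G=-\frac{\co\gamma^N}{1-\gamma^N}.
\end{equation}
Taking $\co=H$ shows that this grid is $\eps$-accurate for all models only if $N\ge\frac H2\log(1/\eps)$.

\subsection{Toy problem}

We take the two-state maintenance model from \cite{RT}. Here $\X=A=\{0,1\}$, and the reward is $1$ if state and action agree and $0$ otherwise. Under action $a$, state $a$ persists with probability $p$, and state $1-a$ is absorbing. The next result shows that any waiting time can be made optimal, with a quadratic loss around it.

\begin{prop}\label{prop:toy}
For every $H\ge2$ and $n\in\N$ there are $p\in(0,1)$ and $\co\in(0,H)$ such that, for every grid $G$,
\[
w-w^G\ge\frac{H\gamma^n}{400\,n^2}\,\min\{\operatorname{dist}(n,G),\,n,\,H\}^2 .
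\]
\end{prop}

\begin{proof}
Write $\gamma=e^{-\delta}$ and set $p=e^{-1/n}$, $\lambda=\delta+1/n$ and $\alpha=1/(1-e^{-\lambda})$. By symmetry $w$ and $w^G$ are constant vectors. Hence \eqref{rep} and \eqref{wG} give $w=\sup_\N W$ and $w^G=\max_GW$, where
\[
W(t)=\frac{\alpha(1-e^{-\lambda t})-\co e^{-\delta t}}{1-e^{-\delta t}},\qquad t>0.
\]
Define $\bar w=\alpha+\alpha e^{-\lambda n}(\lambda/\delta-1)$ and $\co=\bar w-\alpha\lambda/(e\delta)$, and let
\[
\phi(t)=\bar w-\alpha+\alpha e^{-\lambda t}-(\bar w-\co)e^{-\delta t}.
\]
Then $\bar w-W(t)=\phi(t)/(1-e^{-\delta t})$ and
\[
\phi(n)=0,\qquad\phi'(n+s)=\alpha\lambda e^{-1}\gamma^ne^{-\delta s}(1-e^{-s/n}).
\]
So $\phi>0$ away from $n$. It follows that $0<\phi(0)=\co<\bar w=W(n)\le H$ and $w=\bar w$.

Let $|s|\le\min\{n,H\}$ and $n+s>0$. We have $\alpha\lambda\ge1$, $e^{-\delta s}\ge e^{-2}$ and $|1-e^{-s/n}|\ge|s|/(2n)$, so integration gives $\phi(n+s)\ge e^{-3}\gamma^ns^2/(4n)$. Since $1-e^{-\delta(n+s)}\le4n/H$,
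\[
w-W(n+s)\ge H\gamma^ns^2/(400n^2).
\]
In the variable $y=e^{-\delta t}$, the numerator of $W$ is concave and its denominator is positive and affine. The superlevel sets of $W$ are therefore intervals. Thus $W$ is monotone on each side of $n$, which covers larger $|s|$.
\end{proof}

\section{Comparison principle and penalisation}\label{sec:pen}

This section treats Problem \ref{prob:qvi} in general, and Assumption \ref{ass} is in force throughout.

\begin{rem}\label{rem:class}
In \cite{RT}, $Q_{n,a}$ is independent of $a$ and $F_i(u)=F_a(n,x,u(n,x),u_a)$. The monotonicity condition there implies ours. It also gives, for $\|u-v\|\le\theta$,
\[
F_a(n,x,u(n,x)-\theta,v_a)\le F_i(u)\le F_a(n,x,u(n,x)+\theta,v_a).
\]
The uniform continuity in the third argument assumed in \cite{RT} thus makes $F$ continuous at each $v$. With $v=0$, it makes $F$ bounded on bounded sets, provided that $\|F(0)\|<\infty$, which the a priori estimate of \cite{RT} also requires.
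\end{rem}

\begin{prob}\label{prob:trunc}
For $N\in\{2,3,\dots,\infty\}$, find $u\in B$ such that
\begin{equation}\label{trunc}
\min\{F_i(u),\,u_i-\M_iu\}=0\quad(|i|<N),\qquad u_i-\M_iu=0\quad(|i|\ge N).
\end{equation}
\end{prob}

The case $N=\infty$ is Problem \ref{prob:qvi}. For finite $N$, the layers $n\ge N$ are determined by the first layer, so there are finitely many unknowns. We continue the boundary condition of \cite{RT} beyond layer $N$, so that every $F_i(u)$ is defined. A \emph{subsolution} (\emph{supersolution}) of a system is an element of $B$ for which all left-hand sides are $\le0$ ($\ge0$).

Define $T$ on $\R^{\X\times A}$ by $T(u(1))=(\M u)(1)$. For $\sigma:\X\to A$, let $\Pi_\sigma$ be the substochastic matrix with entries $\Pi_\sigma((x,a),(y,b))=Q_{1,a}(x,y)\one_{\{b=\sigma(y)\}}$. Then $Tz=\max_\sigma\Pi_\sigma(z-c)$, and for each $z$ a single $\sigma$ attains the maximum in all components. Set
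\begin{equation}\label{chi}
\chi=\inf_z\max_{k\in\X\times A}(Tz-z)_k\in[-\infty,\infty),\qquad Z=\{z:Tz\le z\}.
\end{equation}
This infimum is a finite linear programme, and is attained when finite. So the polyhedron $Z$ is non-empty exactly when $\chi\le0$. Testing with large constant vectors shows that $\chi\le-\min c$ if $c\ge0$, and that $\chi=-\infty$ for the OCM.

\begin{lemma}\label{lem:max}
If $M=\sup(u-v)>0$ and $(u-v)_{i_k}\to M$, then $\liminf_k(F_{i_k}(u)-F_{i_k}(v))\ge\beta M$.
\end{lemma}

\begin{proof}
Let $u^{(k)}=u+(M-(u-v)_{i_k})e_{i_k}$. Monotonicity gives $F_{i_k}(u^{(k)})-F_{i_k}(v)\ge\beta M$, and continuity gives $\|F(u^{(k)})-F(u)\|\to0$.
\end{proof}

The next proof is a version of the no-loop argument for switching problems; compare \cite{RZ1}.

\begin{prop}\label{prop:comp}
Let $\chi<0$. If $u$ is a subsolution and $v$ a supersolution of \eqref{trunc}, then $u\le v$.
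\end{prop}

\begin{proof}
Suppose that $M=\sup(u-v)>0$, and take a maximising sequence $(i_k)$. For large $k$, either $|i_k|\ge N$ or, by Lemma \ref{lem:max}, $F_{i_k}(u)>0$. In both cases $u_{i_k}\le\M_{i_k}u$. As $v\ge\M v$, \eqref{Mprop} shows that $M$ is attained on a non-empty set $\mathcal S$ of indices in the first layer. We take $\mathcal S$ to contain all such indices.

Choose $\Pi=\Pi_\sigma$ with $Tu(1)=\Pi(u(1)-c)$. For $k\in\mathcal S$ we have $F_k(u)>0$, hence
\[
u(1)_k\le(\Pi(u(1)-c))_k,\qquad v(1)_k\ge(\Pi(v(1)-c))_k.
\]
Subtracting gives $M\le(\Pi(u(1)-v(1)))_k$. So row $k$ of $\Pi$ is a probability vector supported in $\mathcal S$. Now take $z$ with $Tz<z$ in every component, and let $k$ maximise $u(1)-z$ over $\mathcal S$. Then
\[
(u(1)-z)_k<(\Pi(u(1)-z))_k\le(u(1)-z)_k,
\]
a contradiction.
\end{proof}

Let $\varpi:\R\to\R$ be continuous and non-decreasing, zero on $(-\infty,0]$ and positive on $(0,\infty)$.

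\begin{prob}\label{prob:pen}
For $0\le\rho<\infty$ and $2\le N\le\infty$, find $u^{\rho,N}\in B$ solving
\begin{equation}\label{pen}
F_i(u)-\rho\,\varpi(\M_iu-u_i)=0\quad(|i|<N),\qquad u_i-\M_iu=0\quad(|i|\ge N).
\end{equation}
\end{prob}

\begin{prop}\label{prop:perron}
Let $E$ satisfy Assumption \ref{ass}, and let $2\le N\le\infty$. For the system
\[
E_i(u)=0\quad(|i|<N),\qquad u_i-\M_iu=0\quad(|i|\ge N),
\]
every subsolution lies below every supersolution, and there is exactly one solution. This applies in particular to \eqref{pen}.
\end{prop}

\begin{proof}
Let $u$ be a subsolution and $v$ a supersolution with $\sup(u-v)>0$. By \eqref{Mprop}, there is a maximising sequence with $|i_k|<N$. This contradicts Lemma \ref{lem:max} applied to $E$.

For existence we use Perron's method. Let $\tilde E_i$ denote the left-hand sides of the system. They are continuous and satisfy
\begin{equation}\label{quasi}
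v\le u,\ \ v_i=u_i\quad\Longrightarrow\quad\tilde E_i(u)\le\tilde E_i(v).
\end{equation}
With $t=\beta^{-1}\sup_{\|u\|\le\|c\|}\|E(u)\|$, the function
\begin{equation}\label{barrier}
\underline u=-t-\|c\|\one_{\{|i|\ge N\}}
\end{equation}
is a subsolution and $-\underline u$ is a supersolution. So the pointwise supremum $u$ of all subsolutions belongs to $B$. For any subsolution $v$, \eqref{quasi} gives $\tilde E_i(u-(u_i-v_i)e_i)\le\tilde E_i(v)\le0$. Letting $v_i\to u_i$ shows that $u$ is a subsolution. If $\tilde E_i(u)<0$ for some $i$, then by continuity and \eqref{quasi}, $u+se_i$ would be a subsolution for small $s>0$. This is impossible, so $u$ is a solution.

Finally, if $u-v\le\theta$ and $u_i-v_i=\theta\ge0$, then $\M_iu-u_i\le\M_iv-v_i$ by \eqref{Mprop}. Hence $E(u)=F(u)-\rho\varpi(\M u-u)$ satisfies Assumption \ref{ass}.
\end{proof}

Let $\kappa_0$ be the Hoffman constant of the inequalities $(\Pi_\sigma-\mathrm{Id})z\le\Pi_\sigma c$, taken over all $\sigma$. It depends only on the matrices $Q_{1,a}$, and for $\chi\le0$,
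\begin{equation}\label{hoff}
\operatorname{dist}(z,Z)\le\kappa_0\|(Tz-z)^+\|.
\end{equation}
Fix $\bar c\ge\|c\|$, and write $\bar F(R)=\sup_{\|u\|\le R}\|F(u)\|$. Define
\begin{gather*}
R_0=(1+\kappa_0)\bar c,\qquad R=R_0+\bar F(R_0)/\beta,\\
C_0=\max\big\{1+\kappa_0,\ \bar F(R),\ R+\bar F(R)/\beta,\ R+(1+\kappa_0)(2R+\bar c)\big\},\\
\delta_\rho=\max\{t\in[0,C_0]:\rho\varpi(t)\le C_0\}.
\end{gather*}
Thus $C_0$ depends only on $F$, $\beta$, $(Q_{1,a})$ and $\bar c$, and $\delta_\rho\to0$ as $\rho\to\infty$. Let $\omega(t)$ be the supremum of $\|F(u)-F(v)\|$ over $\|u\|,\|v\|\le C_0$ with $\|u-v\|\le t$.

\begin{lemma}\label{lem:bound}
If $\chi\le0$, then $\|u^{\rho,N}\|\le R$ and $\|(\M u^{\rho,N}-u^{\rho,N})^+\|\le\min\{\delta_\rho,2R+\bar c\}$.
\end{lemma}

\begin{proof}
By \eqref{hoff} there is $z\in Z$ with $\|z\|\le\kappa_0\bar c$. Define $y(1)=z$ and $y(n)=(\M y)(n)$ for $n\ge2$. Then $y\ge\M y$ and $\|y\|\le R_0$, so $y+\bar F(R_0)/\beta$ is a supersolution of \eqref{pen}. Since $\varpi\ge0$, the function \eqref{barrier} formed with $E=F$ is a subsolution of \eqref{pen}. Comparison gives the first bound. The second follows from \eqref{Mprop} and from $\rho\varpi(\M_iu^{\rho,N}-u^{\rho,N}_i)=F_i(u^{\rho,N})\le\bar F(R)$ for $|i|<N$.
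\end{proof}

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold, and let $\chi$ be given by \eqref{chi}.
\begin{enumerate}
\item[(i)] If $\chi<0$, the QVI \eqref{qvi} has exactly one solution in $B$. If $\chi=0$, its solutions form an unbounded subset of $B$. If $\chi>0$, it has no solution, and $\|u^{\rho,N}\|\to\infty$ as $\rho\to\infty$ for each $N$.
\end{enumerate}
Suppose from now on that $\chi\le0$.
\begin{enumerate}
\item[(ii)] For $2\le N\le\infty$, the functions $u^{\rho,N}$ increase with $\rho$ and converge uniformly to a solution $u^N$ of \eqref{trunc}, which lies below every supersolution. Moreover,
\begin{equation}\label{penrate}
0\le u^N-u^{\rho,N}\le C_0\delta_\rho+\beta^{-1}\omega(C_0\delta_\rho).
\end{equation}
If $\varpi(t)=t^+$ and $F$ is Lipschitz on bounded sets, this is $O(1/\rho)$, uniformly in $N$ and in all costs with $\|c\|\le\bar c$ and $\chi\le0$.
\item[(iii)] The functions $u^N$ increase with $N$. They converge pointwise to $u^\infty$ if each $F_i$ is continuous along bounded, pointwise increasing sequences, and in particular if each $F_i$ depends on finitely many coordinates.
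\item[(iv)] Suppose that there are $\ell\in\N$ and $\Lambda>0$ such that
\[
|F_i(u)-F_i(v)|\le\Lambda\max_{|i|<|j|\le|i|+\ell}|u_j-v_j|
\]
whenever $\|u\|,\|v\|\le C_0$ and $u,v$ agree on the layers up to $|i|$. Then, for finite $N$,
\begin{equation}\label{truncrate}
0\le u^\infty_i-u^N_i\le C_0\,(1+\beta/\Lambda)^{-(N-|i|)^+/\ell}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
We begin with (ii). Fix $N$ and write $u^\rho=u^{\rho,N}$. This is a subsolution of \eqref{pen} for every larger parameter, and every supersolution of \eqref{trunc} is a supersolution of \eqref{pen}. By Proposition \ref{prop:perron} and Lemma \ref{lem:bound}, $u^\rho$ increases pointwise to some $u^N\in B$ lying below all supersolutions of \eqref{trunc}. As the first layer is finite, $\M u^\rho$ increases uniformly to $\M u^N$. For finite $N$, this already shows that $u^\rho\to u^N$ uniformly.

For $N=\infty$, consider $E(u)=\min\{F(u),u-\M u^\infty\}$, in which the obstacle is frozen. It satisfies Assumption \ref{ass} with constant $\min\{\beta,1\}$, so it has a unique zero $U$. If $F_i(u^\rho)>0$, then $u^\rho_i<\M_iu^\rho\le\M_iu^\infty$. Hence $E(u^\rho)\le0$. Also $F(u^\rho)\ge0$, so $E(u^\rho+s_\rho)\ge0$ for $s_\rho=\delta_\rho+\|\M u^\infty-\M u^\rho\|$. Therefore $u^\rho\le U\le u^\rho+s_\rho$, and the convergence is again uniform.

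For $|i|<N$ we have $F_i(u^\rho)\ge0$, $u_i^\rho-\M_iu^\rho\ge-\delta_\rho$, and $\min\{F_i(u^\rho),u_i^\rho-\M_iu^\rho\}\le0$. Passing to the limit, here and in the boundary condition, shows that $u^N$ solves \eqref{trunc}.

To prove \eqref{penrate}, we project the first layer onto $Z$. Let $s=\|(\M u^\rho-u^\rho)^+\|$, and use \eqref{hoff} to choose $z\in Z$ with $\|z-u^\rho(1)\|\le\kappa_0s$. Define
\[
y(1)=z,\qquad y(n)=\max\{u^\rho(n),(\M y)(n)\}\quad(n\ge2).
\]
Then $y\ge\M y$, and $\|y-u^\rho\|\le(1+\kappa_0)s$ by \eqref{Mprop}. Lemma \ref{lem:bound} gives $\|y-u^\rho\|\le C_0\delta_\rho$ and $\|y\|\le C_0$. Hence $F_i(y)\ge-\omega(C_0\delta_\rho)$ for $|i|<N$. So $y+\beta^{-1}\omega(C_0\delta_\rho)$ is a supersolution of \eqref{trunc}, and lies above $u^N$. This is \eqref{penrate}. For $\varpi(t)=t^+$ we have $\delta_\rho\le C_0/\rho$.

For (i), the case $\chi<0$ follows from (ii) and Proposition \ref{prop:comp}. Every solution has $u(1)\in Z$, so there is none if $\chi>0$. In that case the first layer of \eqref{pen} gives $\|F(u^{\rho,N})\|\ge\rho\varpi(\chi)$, which forces $\|u^{\rho,N}\|\to\infty$.

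Let $\chi=0$. There is a first-layer index $k$ with $(Tz)_k=z_k$ for all $z\in Z$. Otherwise we could choose, for each $k$, a point of $Z$ with strict inequality at $k$, and by convexity their average would give $\chi<0$. For $t\ge0$, part (ii) provides a solution $U^t$ of \eqref{qvi} with $F$ replaced by $F-te_k$. It satisfies $F_k(U^t)\ge t$, and $U^t_k=\M_kU^t$ by the choice of $k$. So $U^t$ solves the original QVI, and $\|U^t\|\to\infty$ as $t\to\infty$.

For (iii), if $N<N'\le\infty$, then $u^{N'}$ is a supersolution of \eqref{trunc} with parameter $N$. Thus $u^N$ increases to some $u^*\le u^\infty$, and $u^*\ge\M u^*$. Under the stated continuity, $F(u^*)\ge0$. Then $u^*$ is a supersolution of \eqref{qvi}, and $u^*\ge u^\infty$ by (ii).

For (iv), let $\phi_n=\beta^{-1}\bar F(R)(1+\beta/\Lambda)^{-(N-n)^+/\ell}$, regarded as an element $\phi\in B$ which is constant on layers. It suffices to show that $u^N+\phi$ is a supersolution of \eqref{qvi}. Since $\phi_n$ is non-decreasing, $\M(u^N+\phi)\le\M u^N+\phi_1\le u^N+\phi$. If $|i|\ge N$, then $\phi$ is maximal at $i$, so $F_i(u^N+\phi)\ge F_i(u^N)+\bar F(R)\ge0$. If $|i|=n<N$, then $\Lambda(\phi_{n+\ell}-\phi_n)\le\beta\phi_n$, and
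\[
F_i(u^N+\phi)\ge F_i\big(u^N+\min\{\phi,\phi_n\}\big)-\Lambda(\phi_{n+\ell}-\phi_n)\ge F_i(u^N)\ge0.\qedhere
\]
\end{proof}

\begin{rem}[Sharpness]
Take one state, one action, $Q_{n,a}=1$ and $c=1$, so that $\M u=u_1-1$ and $\chi=-1$. Let $\varpi(t)=t^+$, $0<\alpha\le1$, and
\[
F_1(u)=u_1+\big((u_1-u_2-1)^+\big)^\alpha,\qquad F_n(u)=u_n+2\quad(n\ge2).
\]
For $N\ge3$ one checks that $u^N=(0,-1,-1,\dots)$ and $\|u^N-u^{\rho,N}\|=d+d^\alpha$, where $d>0$ solves $(1+\rho)d+d^\alpha=1$. The error has order $\rho^{-\alpha}$, as does the bound \eqref{penrate}.

With the same $\M$ and $F_n(u)=u_n-\frac12\limsup_ku_k$, we have $u^\infty=0$ but $u_1^N=-1$ for all finite $N$. So the continuity condition in (iii) cannot be dropped.

For the OCM, (iv) holds with $\ell=1$ and $\Lambda=\gamma$. The resulting rate $\gamma^{N-n}$ is attained in \eqref{onestate}.
\end{rem}

\section{Time grids of optimal order}\label{sec:grid}

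We return to the OCM. By \eqref{onestate}, a better rate requires a different choice of layers. We shall round optimal waiting times down to a nearly geometric grid. That such rounding has a second-order cost is familiar from power-of-two policies in inventory theory \cite{Rou}. The difficulty here is to make the estimate uniform over all chains, which may have many time scales and be almost periodic. By \eqref{early}, the loss from inspecting too early never exceeds $\co$. We turn this bound into a quadratic one through an inequality for linear recurrences.

Throughout, $C$ denotes absolute constants, which we do not optimise. For $\kappa\ge1$, consider the Stolz region
\[
\Sigma_\kappa=\{\mu\in\mathbb C:|1-\mu|\le\kappa(1-|\mu|)\}.
\]
It lies in the closed unit disc and contains $[0,1]$. It is closed under multiplication, because $|1-\mu\nu|\le|1-\mu|+|\mu||1-\nu|$.

\subsection{A Markov-type inequality for linear recurrences}

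Markov-type inequalities for exponential sums have a large literature; see \cite{BE,Erd}. We need a discrete endpoint version whose constant is uniform over the roots in a Stolz region. The proof combines a growth estimate of Tur\'an type \cite{Tur}, a contour integral of the kind used for Ritt operators \cite{NZ}, and the passage from grid points to an interval, as in \cite{EZ}. Let $S$ be the forward shift on sequences, and $\Delta=S-1$.

\begin{lemma}\label{lem:markov}
Let $D\ge2$ be an integer and $K=2\cdot10^5D^3$. Suppose that $f:\N_0\to\R$ satisfies $\prod_{l=1}^D(S-\mu_l)f=0$ with all $\mu_l\in\Sigma_D$. Then
\[
|f(n)-f(n-1)|\le\frac Kn\max_{0\le k\le n}|f(k)|,\qquad n\in\N.
\]
\end{lemma}

\begin{proof}
We may assume that $|f|\le1$ on $\{0,\dots,n\}$, and that $n\ge128D$.

\emph{Step 1: growth.} Let $s=\lfloor n/D\rfloor\ge n/(2D)$ and $0\le k_0<s$. Define $\psi_0(j)=f(k_0+js)$ and $\psi_l=(S-\mu_l^s)\psi_{l-1}$. Then $\psi_D=0$, since $\prod(z-\mu_l)$ divides $\prod(z^s-\mu_l^s)$. Also $|\psi_l(0)|\le2^l$, since $|\psi_0(j)|\le1$ for $j<D$. From $|\psi_l(j+1)|\le|\psi_l(j)|+|\psi_{l+1}(j)|$ we get $|\psi_l(j)|\le2^l3^j$ by induction on $j$. Hence $|f(k)|\le3^{k/s}$ for all $k$.

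Put $\theta=3^{-1/s}\ge9^{-D/n}$ and $h(k)=\theta^kf(k)$, so that $|h|\le1$ on $\N_0$. Then
\[
\hat h(z)=\sum_{k\ge0}h(k)z^{-k-1}=\frac{U(z)}{V(z)},\qquad V(z)=\prod_{l=1}^D(z-\theta\mu_l),
\]
for a polynomial $U$ of degree less than $D$. We have $|\hat h(z)|\le1/(|z|-1)$ for $|z|>1$. The zeros of $V$ lie in $\Sigma_D$ and in the open unit disc.

\emph{Step 2: higher differences.} Let $\zeta=e^{\mathrm it}$ with $0<|t|\le\pi$, and let $\delta=|1-\zeta|/(8D)\ge|t|/(4\pi D)$. For $\mu\in\Sigma_D$,
\[
|1-\zeta|\le|\zeta-\mu|+D(1-|\mu|)\le2D|\zeta-\mu|,
\]
so $|\zeta-\mu|\ge4\delta$. On the disc $|z-\zeta|\le2\delta$ we therefore have $2^{-D}\le|V(z)/V(\zeta)|\le(3/2)^D$. This disc contains the disc with centre $(1+3\delta/2)\zeta$ and radius $\delta/2$, on which $|\hat h|\le1/\delta$. It is in turn contained in the disc with that centre and seven times the radius, where the maximum of $|U|$ is larger by a factor of at most $7^D$. Thus
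\[
|\hat h(z)|\le21^D/\delta\qquad\text{for }|z-\zeta|\le2\delta.
\]
The closed curve $z(t)=e^{\mathrm it-|t|/(8D)}$, $|t|\le\pi$, satisfies $|z(t)-\zeta|\le2\delta$, and so encloses all zeros of $V$. Moreover $|z(t)-1|\le2|t|$ and $|z'(t)|\le2$. From $\Delta^kh(m)=\frac1{2\pi\mathrm i}\oint z^m(z-1)^k\hat h(z)\,dz$ we obtain, for $k,m\ge1$ and $M_D=8D\cdot21^D$,
\begin{equation}\label{diffs}
|\Delta^kh(m)|\le M_D\,2^k\int_0^\infty e^{-mt/(8D)}t^{k-1}\,dt=M_D\,(k-1)!\,(16D/m)^k.
\end{equation}

\emph{Step 3: polynomial approximation.} Let $J=\lfloor n/(64D)\rfloor\ge n/(128D)$ and $m=n-J$, so that $16DJ/m\le1/2$. Let $d=10D$, so that $M_D2^{-d}\le9^{-D}\le\theta^n$. By Newton's formula, $h(m+j)=p(j)+\mathcal E(j)$ for $j=0,\dots,J$, where
\[
p(j)=\sum_{k\le d}\binom jk\Delta^kh(m),\qquad\mathcal E(j)=\sum_{k>d}\binom jk\Delta^kh(m).
\]
Using \eqref{diffs} and $\binom Jk-\binom{J-1}k\le J^{k-1}/(k-1)!$, we find
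\[
|\mathcal E(j)|\le\theta^n,\qquad|\mathcal E(J)-\mathcal E(J-1)|\le\theta^n/J.
\]
Since $|h(m+j)|\le\theta^{n-J}\le2\theta^n$, the polynomial $p$ is bounded by $3\theta^n$ on $\{0,\dots,J\}$.

We claim that $|p(J)-p(J-1)|\le12d^2\theta^n/J$. This is clear if $J\le2d^2$. Otherwise, let $\bar p=\max_{[0,J]}|p|$. Markov's inequality gives $\bar p\le3\theta^n+d^2\bar p/J$, so $\bar p\le6\theta^n$, and a second application proves the claim. Hence $|h(n)-h(n-1)|\le13d^2\theta^n/J$. Dividing by $\theta^n$,
\[
|f(n)-f(n-1)|\le\frac{13d^2}J+(\theta^{-1}-1)\le\frac{166400D^3+3D}n\le\frac Kn.\qedhere
\]
\end{proof}

\begin{cor}\label{cor:quad}
If in addition $f\ge0$ on $\N_0$ and $f(n)=0$ for some $n\ge1$, then
\[
f(n-1)\le(2K/n)^2\max_{0\le k\le n}f(k).
\]
\end{cor}

\begin{proof}
We may assume that $n>2K$. Let $M$ be the maximum of $f$ on $\{0,\dots,n+1\}$. Lemma \ref{lem:markov} gives $f(n+1)\le M/2$, so $M$ is also the maximum on $\{0,\dots,n\}$. The lemma further gives $|f(k)-f(k-1)|\le2KM/n$ for $k_0\le k\le n+1$, where $k_0=\lceil n/2\rceil$. The sequence $j\mapsto f(k_0+j)-f(k_0+j-1)$ satisfies the same recurrence. Applying the lemma to it at the index $n+1-k_0\ge n/2$ yields
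\[
f(n-1)\le f(n+1)-2f(n)+f(n-1)\le(2K/n)^2M.\qedhere
\]
\end{proof}

\subsection{Spectra of transition matrices}

We call a stochastic matrix \emph{tame} if its spectrum is real, or it is the exponential of a Markov generator, or all its diagonal entries are at least $1/2$. This includes reversible chains, and the transition matrices in both infinite horizon experiments of \cite{RT}.

\begin{lemma}\label{lem:spec}
Let $P$ be a stochastic $L\times L$ matrix, $L\ge2$.
\begin{enumerate}
\item[(i)] If $P$ is tame, the spectrum of $P^2$ lies in $\Sigma_L$.
\item[(ii)] In general, there is a positive integer $q\le g(L+\lfloor\sqrt{2L}\rfloor)$ such that the spectrum of $P^q$ lies in $\Sigma_D$, where $D=2\cdot10^6L^8$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The real case is clear. In the other two cases we show that the spectrum of $P$ itself lies in $\Sigma_L$. A generator is a positive multiple of $P'-\mathrm{Id}$ with $P'$ stochastic. By \eqref{DD}, the eigenvalues of its exponential are $e^{-z}$ with $|z|\le L\re z$, and
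\[
|1-e^{-z}|\le|z|\int_0^1e^{-t\re z}\,dt\le L(1-|e^{-z}|).
\]
If the diagonal is at least $1/2$, the eigenvalues are $\lambda=(1+\mu)/2$ with $\mu$ as in \eqref{DD}. Then $1-|\lambda|\ge(1-|\lambda|^2)/2\ge(1-\re\mu)/4\ge|1-\lambda|/L$.

(ii) For an eigenvalue $\mu$ of a power of $P$, \eqref{DD} and $1-|\mu|^2=2(1-\re\mu)-|1-\mu|^2$ show that
\begin{equation}\label{near1}
|1-\mu|\le2/L\quad\Longrightarrow\quad\mu\in\Sigma_L.
\end{equation}
Let $\vartheta=10^{-6}L^{-8}$. Eigenvalues of $P$ with modulus at most $1-\vartheta$ already lie in $\Sigma_D$. Let $\lambda$ be any other eigenvalue. By Dirichlet's approximation theorem, there is $1\le k\le7L$ with $|(\lambda/|\lambda|)^k-1|\le1/L$. Since $1-|\lambda|^k\le k\vartheta$, \eqref{near1} applies to $\lambda^k$ and gives $|1-\lambda^k|\le Lk\vartheta$. Hence $|(\lambda/|\lambda|)^k-1|\le(L+1)k\vartheta$, and there is a $k$-th root of unity $\zeta_\lambda$ with
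\[
|\lambda-\zeta_\lambda|\le\tfrac\pi2(L+1)\vartheta+\vartheta\le3L\vartheta.
\]
Let $k_\lambda\le7L$ be the order of $\zeta_\lambda$. Then $|\lambda^{k_\lambda}-1|\le21L^2\vartheta$, so $\lambda^{k_\lambda}\in\Sigma_L$ by \eqref{near1}. If $q$ is the least common multiple of the $k_\lambda$, the spectrum of $P^q$ therefore lies in $\Sigma_D$.

To bound $q$, let $\Omega$ be the set of all powers of the individual $\zeta_\lambda$. We claim that $|\Omega|\le L$. Let $\xi=\zeta_\lambda^j\in\Omega$ with $1\le j\le7L$. Choose an eigenvector $y$ for $\lambda$ with $\|y\|=1=y(x_0)$, and run the chain $(X_t)$ from $x_0$. Then
\[
\E|y(X_t)-\zeta_\lambda^t|^2\le2-2\re(\lambda^t\bar\zeta_\lambda^t)\le6tL\vartheta.
\]
With $\tau=100L^3$, the sequence $f_\xi(t)=\E[y(X_t)^j]$ thus satisfies
\[
|f_\xi(t)-\xi^t|\le7L\sqrt{6\tau L\vartheta}\le\frac1{4L},\qquad0\le t<\tau.
\]
Distinct $\xi,\xi'\in\Omega$ have orders at most $7L$, so $|\xi-\xi'|\ge4/(49L^2)$ and $|\tau^{-1}\sum_{t<\tau}(\xi/\xi')^t|\le1/(4L)$. Suppose that $\Omega$ contained $L+1$ distinct elements. The matrix indexed by them, with entries $\tau^{-1}\sum_{t<\tau}f_\xi(t)(\xi')^{-t}$, would differ from the identity by at most $1/(2L)<1/(L+1)$ in each entry. It would thus be invertible. But by the Cayley--Hamilton theorem all $f_\xi$ satisfy one recurrence of order $L$, so its rank is at most $L$. This proves the claim.

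Write $q=q_1\cdots q_s$ as a product of powers of distinct primes. Each $q_l$ divides some $k_\lambda$, so $\Omega$ contains all $q_l$-th roots of unity. These groups meet only in $1$, whence $\sum_l(q_l-1)\le L-1$. The summands are distinct positive integers, so $s\le\sqrt{2L}$ and $\sum_lq_l\le L+\lfloor\sqrt{2L}\rfloor$. A permutation with cycle lengths $q_l$ has order $q$, which gives the bound.
\end{proof}

\subsection{Construction of the grid}

For $b>0$, set
\[
\Psi(H,b)=\min\{H,b\}\,\big(1+|\log(H/b)|\big).
\]
The ratio $\Psi(H,b)/b$ is non-increasing in $b$, so
\begin{equation}\label{scale}
\Psi(H,\lambda b)\le\lambda\Psi(H,b),\qquad\lambda\ge1.
\end{equation}
Fix $\eta\in(0,1/6]$ and integers $\bar q\ge1$, $D\ge2$. With $K$ as in Lemma \ref{lem:markov}, put
\[
b=\frac{8K}{\sqrt\eta},\qquad N=\lceil H\log(1/\eta)\rceil,\qquad d(t)=\frac{t\,e^{t/(4H)}}b.
\]
Let $t_0=1$ and $t_{j+1}=t_j+\lceil d(t_j)\rceil$, and define
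\begin{equation}\label{grid}
G=\{N\}\cup\big(\{t_j+l:j\ge0,\ 0\le l<\bar q\}\cap[1,N]\big).
\end{equation}
The blocks of length $\bar q$ allow for periodic behaviour of the chain.

\begin{lemma}\label{lem:count}
The grid \eqref{grid} satisfies $|G|\le C\bar q\,\Psi(H,b)$.
\end{lemma}

\begin{proof}
We count the points $t_j\le N$. An interval $[t,t+l)$ contains at most $1+l/d(t)$ of them, and $N/H\le1+2\log b$.

Let $b\le H$. There are at most $b$ points below $b$. The range $[b,H)$ is covered by at most $1+\log_2(H/b)$ intervals $[2^ib,2^{i+1}b)$, with at most $1+b$ points each. For $1\le i\le N/H$, the interval $[iH,(i+1)H)$ has at most $1+be^{-i/4}$ points. The total is at most $C\Psi(H,b)$.

Let $b>H$ and $n_0=4H(1+\log(b/H))$. There are at most $n_0$ points below $n_0$. For $0\le i\le N/H$ we have $d(n_0+iH)\ge e^{i/4}$, so $[n_0+iH,n_0+(i+1)H)$ has at most $1+He^{-i/4}$ points. Since $\log b\le H+\log(b/H)$, the total is again at most $C\Psi(H,b)$.
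\end{proof}

\begin{prop}\label{prop:round}
Consider a model with horizon $H$ and $|\X|<D$. Suppose that for each $a$ there is a positive integer $q\le\bar q$ such that the spectrum of $P_a^q$ lies in $\Sigma_D$. Then, for the grid \eqref{grid}, every $a\in A$ and every probability row vector $\nu$,
\begin{equation}\label{round}
\sup_{k\ge1}\nu\J_{a,k}w\le\max_{k\in G}\nu\J_{a,k}w+\eta\,\co.
\end{equation}
Moreover, $0\le w-w^G\le3\eta H$.
\end{prop}

\begin{proof}
For $k\ge1$ let $\phi(k)=\sup_{l\ge1}\nu\J_{a,l}w-\nu\J_{a,k}w\ge0$. If the supremum is not attained in $\{1,\dots,N\}$, then \eqref{early} gives $\phi(N)\le\co\gamma^N\le\eta\co$. Otherwise $\phi(n)=0$ for some $n\le N$, and \eqref{early} gives
\begin{equation}\label{phibound}
0\le\phi(k)\le\co\gamma^k,\qquad1\le k\le n.
\end{equation}
Let $t_j\le n<t_{j+1}$, and let $n-s$ be the least integer which is at least $t_j$ and congruent to $n$ modulo $q$. Then $n-s\in G$, $q$ divides $s$, and
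\[
0\le s\le d(n)\le n\,e^{1/8}\eta^{-1/4}/b\le n/4.
\]
If $s=0$ there is nothing to prove. Otherwise put $m=\lfloor n/(2s)\rfloor\ge n/(4s)$ and
\[
f(l)=\phi(n-(m-l)s),\qquad l\in\N_0.
\]
Summing the geometric series in $\J_{a,k}$ shows that $\phi(k)$ is a constant plus $\nu(\gamma P_a)^kz$, for a fixed vector $z$. So $f$ satisfies a recurrence of order $|\X|+1\le D$, whose roots are $1$ and the eigenvalues of $\gamma^sP_a^s$. These lie in $\Sigma_D$, and we add zero roots to reach order $D$. Also $f\ge0$ and $f(m)=0$, while $f\le\co e^{-n/(2H)}$ on $\{0,\dots,m\}$ by \eqref{phibound}. Corollary \ref{cor:quad} yields
\[
\phi(n-s)=f(m-1)\le\Big(\frac{8Ks}n\Big)^2\co\,e^{-n/(2H)}\le\Big(\frac{8K}b\Big)^2\co=\eta\,\co.
\]
This proves \eqref{round}.

It remains to sum these losses over all inspections. By \eqref{rep} and \eqref{round}, for each $x$ there is $(a,k)\in A\times G$ with $w_x\le(\J_{a,k}w)_x+\eta\co$. For this choice, let
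\[
\mathsf r_x=\sum_{j<k}\gamma^j(P_a^jr_a)_x,\qquad\mathsf P(x,\cdot)=\gamma^kP_a^k(x,\cdot),\qquad\Gamma=(\mathrm{Id}-\mathsf P)^{-1}\ge0.
\]
The value $\tilde w$ of this policy solves $\tilde w=\mathsf r+\mathsf P(\tilde w-\co)$, so $\tilde w=\Gamma\mathsf r+\co-\co\Gamma\one$. By \eqref{wG}, $w^G\ge\tilde w$. Since $\mathsf r\le H(\mathrm{Id}-\mathsf P)\one$, we have $\Gamma\mathsf r\le H$. Using $\co\le H$ and $w\ge0$,
\[
w-\tilde w\le\eta\,\co\Gamma\one=\eta(\Gamma\mathsf r+\co-\tilde w)\le\eta(2H+w-\tilde w).
\]
Hence $w-w^G\le2\eta H/(1-\eta)\le3\eta H$.
\end{proof}

\subsection{Accuracy and optimality}

Let $\mathfrak m_L(H,\eps)$ be the least size of a grid which is $\eps$-accurate for every model with horizon $H$ and at most $L$ states. From the solution of \eqref{scheme}, we recover an approximation on all layers by
\[
\hat v_a(n)=\max_{k\in G\cup\{0\}}P_a^n\J_{a,k}w^{\rho,G},\qquad n\in\N.
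\]

\begin{thm}\label{thm:grid}
Let $L\ge2$, $H\ge2$ and $0<\eps\le10^{-5}$, and write
\[
\Psi=\Psi(H,\eps^{-1/2})=\min\{H,\eps^{-1/2}\}\,\big(1+|\log(H\sqrt\eps)|\big).
\]
\begin{enumerate}
\item[(i)] There is a grid $G$, depending only on $(L,H,\eps)$, with
\[
|G|\le C\,L^{24}\,g(L+\lfloor\sqrt{2L}\rfloor)\,\Psi,
\]
such that for every model with horizon $H$ and at most $L$ states, and every $\rho\in[9H/\eps,\infty]$,
\[
0\le w-w^{\rho,G}\le\eps H,\qquad0\le v_a(n)-\hat v_a(n)\le\eps H\quad(n\in\N,\ a\in A).
\]
If only models with tame transition matrices are admitted, one can take $|G|\le CL^3\Psi$.
\item[(ii)] A grid which is $\eps$-accurate for all two-state, two-action models with horizon $H$ has at least $\Psi/420$ points. Thus $\mathfrak m_L(H,\eps)$ has exact order $\Psi$ for each fixed $L$.
\item[(iii)] The supremum $C_L$ of $\mathfrak m_L(H,\eps)/\Psi$ over all such $H$ and $\eps$ satisfies $\log C_L\sim\sqrt{L\log L}$ as $L\to\infty$.
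\end{enumerate}
\end{thm}

\begin{proof}
(i) By adding absorbing states, we may assume that $|\X|=L$. Take the grid \eqref{grid} with $\eta=\eps/6$, $\bar q=g(L+\lfloor\sqrt{2L}\rfloor)$ and $D=2\cdot10^6L^8$. In the tame case take $\bar q=2$ and $D=L+1$ instead. Lemma \ref{lem:count} and \eqref{scale} give $|G|\le C\bar qD^3\Psi$. Lemma \ref{lem:spec} and Proposition \ref{prop:round} give $0\le w-w^G\le\eps H/2$.

In particular $|w^G|\le H$. So $u=u^{\infty,G}$ satisfies $-2H\le\M u\le H$. As $u\ge\M u$, also $\mathcal Cu\ge-2H$. By \eqref{Phi}, $\|\Phi_\infty u-\Phi_\rho u\|\le3H/(1+\rho)$, and the contraction property gives
\[
\|w^G-w^{\rho,G}\|\le\|u-u^{\rho,G}\|\le\frac{3H^2}{1+\rho}\le\frac{\eps H}3.
\]
Therefore $0\le w-w^{\rho,G}\le5\eps H/6$. Applying \eqref{round} to the rows of $P_a^n$ in \eqref{rep}, we obtain
\[
0\le v_a(n)-\hat v_a(n)\le\eta\co+\|w-w^{\rho,G}\|\le\eps H.
\]

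(ii) Put $b=\eps^{-1/2}/60\ge5$. Since $\gamma^{-n/2}\le e^{n/H}$, Proposition \ref{prop:toy} shows that
\begin{equation}\label{need}
\min\{\operatorname{dist}(n,G),n,H\}\le\frac{n\,e^{n/H}}{3b},\qquad n\in\N.
\end{equation}
Suppose that $b\le H$. By \eqref{need}, every $n\le H$ is within $n/b$ of some $m\in G$. For given $m$, these $n$ lie in an interval of length at most $3m/b$ and satisfy $n\ge5m/6$. Their weights $\min\{1,b/n\}$ thus sum to at most $5$. Hence
\[
5|G|\ge\sum_{n\le H}\min\{1,b/n\}\ge b-1+b\log(H/b)\ge\tfrac45\Psi(H,b).
\]
Suppose that $b>H$. The right-hand side of \eqref{need} is at most $He^{2n/H}/(3b)$, which is below $1$ for $n<y:=\frac H2\log(3b/H)$. All these $n$ belong to $G$. Since $y>1$, we get $|G|\ge y/2\ge\Psi(H,b)/4$. In both cases $|G|\ge\Psi(H,b)/7\ge\Psi/420$, by \eqref{scale}.

(iii) The upper bound follows from (i) and Landau's theorem. For the lower bound, let $L\ge5$ and
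\[
q=g(L-3),\qquad H=8L(q+1),\qquad\eps=10^{-5}/L.
\]
Then $\Psi$ is bounded by a polynomial in $L$. It therefore suffices to show that a grid which is $\eps$-accurate for all models with $L$ states meets every residue class modulo $q$.

Suppose that $G$ misses the class of $n\in\{1,\dots,q\}$. Take a permutation of order $q$ on $L-3$ states. Identify each of its cycles with $\mathbb Z/k\mathbb Z$, where $k$ is the length of the cycle, and mark the position $n\bmod k$. Add an initial state $x_0$ and two absorbing states $x_+$ and $x_-$. The reward is $1$ at $x_+$ and $0$ elsewhere, and $\co=H/4$. There are two actions. Under the first, $x_0$ moves to position $1$ of a uniformly chosen cycle, and each cycle advances by one step. Under the second, marked states move to $x_+$, and all other non-absorbing states move to $x_-$.

Holding the first action for $n$ steps, inspecting once and then switching gives
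\[
w_{x_0}\ge\gamma^{n+1}H-\co\ge H-\co-(q+1).
\]
From an unmarked cycle state $x$, no reward is earned before the next inspection, so $w_x\le H-\co$. If the first action is held from $x_0$ until a time in $G$, at least one cycle is at an unmarked position. The state is then unmarked with probability at least $1/L$. The second action earns nothing from $x_0$. By \eqref{wG},
\[
w^G_{x_0}\le H-\co-\co/L.
\]
Hence $w_{x_0}-w^G_{x_0}\ge H/(4L)-(q+1)=H/(8L)>\eps H$, and $G$ is not $\eps$-accurate.
\end{proof}

\begin{rem}
Since $w^{\rho,G}\le w^G$, the lower bounds hold for every penalty parameter. They concern grids chosen without knowledge of the model beyond $L$ and $H$. The matrices in (ii) have real spectrum, so $\Psi$ is also the exact order for tame models with fixed $L$. We do not claim that the power $L^3$ is optimal.
\end{rem}

\end{document}
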